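# Decomposing Multi-Agent Influence Diagrams: Mixed Equilibria without Recall, Approximate Equilibria without Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Koller and Milch showed that if every agent in a multi-agent influence diagram (MAID) has perfect recall, a Nash equilibrium can be assembled from equilibria of the components of its relevance graph. Setting up the component games requires exact inference. We remove both requirements, for finite general-sum games with any number of agents. We group each agent's decisions into canonical *blocks*, and show that backward induction over a relevance graph on blocks gives an exact mixed equilibrium of every MAID. Under perfect or sufficient recall, the components are those of Koller and Milch and the equilibrium is behavioral. Otherwise the components can be larger. We then show that, for normalized utilities, an $\varepsilon$-equilibrium can be found with high probability from $\tilde O(wN^5/\varepsilon^2)$ simulated plays. Here $N$ is the total size of the decision rule tables, and $w$ bounds the number of joint actions that matter to a block within its own component. The factor $w/\varepsilon^2$ is necessary in the worst case. If the tables of each component have bounded total size, the running time is polynomial at any treewidth.

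## 1 Introduction

A MAID describes a game by its variables and the dependencies among them. The main theorem of Koller and Milch [2001, Theorem 3] turns this description into an algorithm: the strongly connected components of the relevance graph can be solved one at a time, and the result is an equilibrium of the whole game.

Two things limit this theorem. The first is its assumption of perfect recall, which later work weakened to *sufficient recall* [Milch and Koller, 2008; Hammond et al., 2023]. The weaker condition still fails for a team whose two members affect a common payoff without seeing each other's moves. The second is that a small component need not be an easy one. Its payoffs are expectations in a Bayesian network, and finding an exact equilibrium is NP-hard even when there is just one binary decision.

The obvious remedies fail. If forgetful agents use mixed strategies, the resulting correlations create dependencies that the relevance graph misses. If payoffs are estimated by sampling, situations that are common in equilibrium may be exponentially rare under the profile being sampled.

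In this paper we overcome both difficulties. We extend strategic relevance to blocks of decisions, and obtain a decomposition that finds a mixed equilibrium of every finite MAID. We also show that the original algorithm is correct without any recall assumption, provided its local games have behavioral equilibria. We then give a version of our algorithm that finds approximate equilibria using only a simulator. Its main tool is a factorization: the probability that a block faces a given situation is the product of a term for the strategies it relies on and a term for those it does not. A good way of reaching the situation therefore stays useful while the rest of the solution changes.

## 2 Multi-Agent Influence Diagrams (MAIDs)

We start from a variant of Koller and Milch's Road example.

**Example 1** *A road passes through many rows of land. Each row is developed by two firms of its own, and a variable $S_i$ records what is built in row $i$. Each firm has two officers, who each make a binary decision. An officer in row $i$ sees $S_{i-1}$ and one bit about local conditions, but not her colleague's choice. Local conditions and $S_i$ are generated by an arbitrarily complicated Bayesian network, whose inputs are $S_{i-1}$ and the decisions in row $i$. A firm's utility depends on its two decisions, on other variables in its row, and on $S_{i-1}$ and $S_{i+1}$.*

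Formally, a MAID is a directed acyclic graph of chance, decision and utility variables with finite domains. Each decision and utility variable belongs to one agent. A chance variable has a conditional probability distribution (CPD) given its parents. A utility variable has no children and is a real function of its parents.

We write $Pa(V)$ for the parents of $V$, and $Fa(V)=Pa(V)\cup\{V\}$. For a set $S$, $Fa(S)$ is the union of the families of its members, and $An(S)$ is $S$ together with its ancestors. The set is *ancestral* if $An(S)=S$.

A *decision rule* for $D$ is a CPD for $D$ given $Pa(D)$. The total size of the decision rule tables is
$$N=\sum_D |dom(Fa(D))|.$$

It is convenient to replace each utility variable $U$ by the *loss* $\ell_U=\max dom(U)-U\ge 0$. We normalize so that the ranges of each agent's utility variables sum to at most 1. An agent minimizes the expected sum of his losses.

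Let $\mathcal U_D$ be the set of utility variables that descend from $D$ and belong to its owner. If $\mathcal U_D$ is empty, $D$ is *idle*, and its rule cannot affect its owner's loss. Except in Theorem 1, we fix a deterministic rule for each idle decision and treat it as a chance variable.

## 3 MAIDs and Games

A *behavioral strategy* assigns a rule to each of an agent's decisions. It is *pure* if all these rules are deterministic. A *mixed strategy* is a distribution over pure strategies. Behavioral strategies correspond to the mixed strategies that draw an action independently for each decision and each instantiation of its parents.

**Definition 1** *A profile of mixed strategies is an $\varepsilon$-equilibrium if no agent can reduce his expected loss by more than $\varepsilon$ by changing his strategy. A Nash equilibrium is a $0$-equilibrium.*

By linearity, it suffices to consider pure deviations.

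A decision $E\ne D$ is *s-reachable* from $D$ if a new parent of $E$ would have an active path to $\mathcal U_D$ given $Fa(D)$. The *relevance graph* then has an edge $D\to E$. A MAID has *sufficient recall* if each agent's decisions induce an acyclic subgraph. Perfect recall implies sufficient recall.

By a *component* we mean a maximal strongly connected set. We always number the components $C_1,\dots,C_m$ so that no edge leads to a smaller index. The *Koller–Milch algorithm* starts from a behavioral profile that gives every action positive probability. For $C=C_m,\dots,C_1$, it replaces the rules on $C$ by a behavioral equilibrium of the game in which all other rules are held fixed.

Without sufficient recall, that equilibrium may not exist. Substituting a mixed equilibrium does not repair the algorithm.

**Example 2** *Bob picks bits $D_1,D_2$, Alice picks $D_3$, and Carol picks $D_4$. None of these decisions has a parent. Dan sees only the chance variable $Y=D_1\oplus D_4$ and picks a bit $D_5$. Before normalization, Bob receives 1 if $D_1=D_2\neq D_3$ and 0 otherwise, and Alice receives the negative of this. Dan receives 1 if $D_5=D_2$ and 0 otherwise. Carol receives $2D_4+D_5$.*

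*The components must be solved in the order $\{D_1,D_2,D_3\}$, $\{D_5\}$, $\{D_4\}$. In the first, Bob must play $00$ and $11$ with probability $1/2$ each, which no behavioral strategy does. Suppose we let him mix, and that initially $D_4=0$ with probability $2/3$. Then Dan adopts the rule $D_5=Y$. Carol next chooses $D_4=1$. Dan is now always wrong, although he could always be right.*

The correlation between Bob's decisions has made Carol's rule relevant to Dan. Our notion of relevance must account for this.

## 4 Strategic Relevance

Partition each agent's decisions into *blocks*, within which we will allow correlation. For any set $B$ of non-idle decisions, put
$$K_B=\bigcap_{D\in B}Pa(D),\qquad \mathcal U_B=\bigcup_{D\in B}\mathcal U_D,\qquad A_B=An(\mathcal U_B).$$
Thus $K_B$ consists of the observations common to all of $B$.

**Definition 2** *Let $B$ be a block. Two nodes of $A_B$ are linked if their families share a variable outside $K_B$, or if they lie in the same block. $In(B)$ is the set of nodes joined to $B$ by a chain of links, including $B$ itself, and $Out(B)=A_B\setminus In(B)$. We say that $B$ relies on a block $B'\neq B$, written $B\to B'$, if $B'$ meets $In(B)$. These edges form the block graph.*

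Two facts are immediate: $Fa(Out(B))\cap Fa(In(B))\subseteq K_B$, and no block meets both $Out(B)$ and $In(B)$.

**Lemma 1**

*(a) $\mathcal U_B\subseteq In(B)$ and $Out(B)\subseteq An(K_B)$.*

*(b) If $B\ne B'$ belong to one agent and $\mathcal U_B\cap\mathcal U_{B'}\neq\emptyset$, then $B\to B'$ or $B'\to B$.*

*(c) If all blocks are single decisions, then a decision $E\neq D$ is in $In(D)$ if and only if it is s-reachable from $D$.*

**Proof.** (a) A directed path in $A_B$ that avoids $K_B$ is a chain of links. By acyclicity, every directed path starting in $B$ avoids $K_B$, so $\mathcal U_B\subseteq In(B)$. Every node of $A_B\setminus An(K_B)$ has a directed path to $\mathcal U_B$ that avoids $K_B$, so it too is in $In(B)$.

(b) Some $D'\in B'$ lies in $A_B$. If $B\not\to B'$, then by (a), $D'$ is a proper ancestor of every $D\in B$. As $D$ is not idle, $D\in A_{B'}$. By acyclicity, $D\notin An(K_{B'})$. Hence $D\in In(B')$ by (a).

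(c) We use the criterion of Lauritzen et al. [1990]: d-separation is equivalent to separation in the moral graph of the smallest ancestral set containing the variables concerned. The moral graph of $A_D$ is the union of the cliques $Fa(V)$, $V\in A_D$. So $E$ is s-reachable exactly when $E\in A_D$ and this graph has a walk from $Fa(E)$ to $\mathcal U_D$ that avoids $Fa(D)$. The cliques along such a walk give a chain of links from $E$ to $\mathcal U_D\subseteq In(D)$.

Conversely, take a chain of links from $E$ to $D$. Its last link must use the variable $D$. So the first node $V$ of the chain with $D\in Fa(V)$ is a child of $D$, and all links before $V$ use variables outside $Fa(D)$. These variables, followed by a directed path from $V$ to $\mathcal U_D$, form the required walk. ∎

**Definition 3** *A partition into blocks is admissible if each agent's blocks induce an acyclic subgraph of the block graph.*

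**Proposition 1** *Every MAID has a unique finest admissible partition, computable from its graph in polynomial time. Under sufficient recall, its blocks are single decisions and its block graph is the relevance graph.*

**Proof.** Start from single decisions. While some agent's blocks contain a cycle, merge the blocks on it and recompute the graph. This ends in an admissible partition in polynomial time.

Suppose the current partition refines an admissible partition $\mathcal P$, and let $B\subseteq B'\in\mathcal P$. Then $A_B\subseteq A_{B'}$ and $K_{B'}\subseteq K_B$, so links persist and $In(B)\subseteq In(B')$. Each current edge therefore either lies inside a block of $\mathcal P$ or gives an edge of $\mathcal P$. A cycle among one agent's blocks must then lie inside one block of $\mathcal P$, so the partition still refines $\mathcal P$ after the merge. The last claim follows from Lemma 1(c). ∎

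From now on, blocks are those of this finest partition. In Example 2, Bob's decisions form a block, and the resulting link puts Carol and Dan in one component. In Example 1, the partition into firms is admissible. A firm in row $i$ has $S_{i-1}$ among its common observations, so no chain of links leads from it to an earlier row. By the inclusion in the proof above, each component of the finest partition lies within one row.

Relevance matters because of the following factorization.

**Lemma 2** *Let an ancestral set be partitioned into $O$ and $I$, and let $K$ be a subset of it containing $Fa(O)\cap Fa(I)$. Let $f$ be a function of $Fa(I)$ with values in $[0,1]$. Under any behavioral profile,*
$$E[1\{K=k\}f]=g(k)\,h(k),$$
*where, with $K$ held at $k$ and summing over values of the indicated variables,*
$$g(k)=\sum_{O\setminus K}\ \prod_{V\in O}P(V\mid Pa(V)),\qquad h(k)=\sum_{I\setminus K} f\prod_{V\in I}P(V\mid Pa(V)).$$
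*Both factors lie in $[0,1]$.*

**Proof.** The marginal on an ancestral set is the product of its CPDs. Since $Fa(O)\subseteq O\cup K$ and $Fa(I)\subseteq I\cup K$, the sum splits as stated. For the bounds, replace $f$ and the CPDs of the nodes in $K$ by 1, and sum out the remaining variables in reverse topological order. ∎

## 5 Computing Equilibria

We first show that the Koller–Milch algorithm needs recall only to ensure that its local games have behavioral equilibria.

**Theorem 1** *In any MAID, if the Koller–Milch algorithm finds a behavioral equilibrium at every step, its output is a Nash equilibrium.*

**Proof.** In this proof all blocks are single decisions. Let $C$ be a component of the relevance graph other than an idle decision. Put $I=\bigcup_{D\in C}In(D)$ and $O=A_C\setminus I$. We claim that $Fa(O)\cap Fa(I)\subseteq K_C$.

Let $V\in O$. Then $V\in Out(D)$ for some $D\in C$, so $V$ is an ancestor of $D$. If $D'\in C$ and $D'\to D$, it follows that $V\in A_{D'}$, and so $V\in Out(D')$. By strong connectivity, $V\in Out(D)$ for all $D\in C$. Now let $X\in Fa(V)\cap Fa(In(D))$ for some $D\in C$. Then $X\in Pa(D)$. If $D'\in C$ and $D'\to D$, then $X\in Fa(V)\cap Fa(In(D'))$, so $X\in Pa(D')$. By strong connectivity again, $X\in K_C$. This proves the claim.

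Let $\sigma$ be the output and $\tau$ a pure deviation by agent $a$. Let $\pi^i$ agree with $\sigma$, except that $a$ uses $\tau$ on $C_1,\dots,C_i$. It suffices to show that his loss under $\pi^i$ is at least his loss under $\pi^{i-1}$. This is trivial unless he has a non-idle decision in $C=C_i$. In that case, let $f$ be the sum of his losses that descend from his decisions in $C$. His other losses are unaffected.

Apply Lemma 2 with $K=K_C$. The set $I$ contains no decision of an earlier component, and $O$ contains no decision of $C$. So the increase in his loss is
$$\sum_k g(k)\,[h_\tau(k)-h_\sigma(k)],$$
where the subscript names his rules on $C$. The local game that the algorithm solved had the same functions $h$, but possibly different weights $g_0(k)$.

If $g_0(k)>0$, the bracket is nonnegative. Otherwise $a$ could have gained in the local game by following $\tau$ just when $K_C=k$, an event that all his decisions in $C$ observe. If $g_0(k)=0$, then $g(k)=0$, because the two sums differ only in the rules of earlier components, and in $g_0$ those rules are strictly positive. ∎

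To handle every MAID, we work with the components of the block graph.

**Definition 4** *A state is a pair $x=(B,k)$, where $B$ is a block and $k\in dom(K_B)$. A plan at $x$ specifies an action for each $D\in B$ and each instantiation of $Pa(D)$ consistent with $k$. A block profile $\sigma$ draws a plan from a distribution $\sigma_x$ at each state $x$, independently across states.*

There are at most $N$ states. A block profile is a profile of mixed strategies, and it is behavioral under sufficient recall.

For use in Section 6, we attach to each state a *damper* $\kappa_x\in[0,1]$, which scales the losses downstream of it. Write $\kappa_B$ for the random variable $\kappa_{(B,K_B)}$. Order each agent's blocks as $B_1,\dots,B_q$, so that $B_i\to B_j$ implies $i<j$, and define
$$f_{B_j}=\sum_{U\in\mathcal U_{B_j}}\ell_U\prod_{i>j:\ U\in\mathcal U_{B_i}}\kappa_{B_i}.$$
By Lemma 1(b), $B_j$ relies on every $B_i$ that appears here. Hence $f_{B_j}$ is a function of $Fa(In(B_j))$, with values in $[0,1]$.

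Fix $\sigma$, $\kappa$ and a state $x=(B,k)$. Apply Lemma 2 to $Out(B)$, $In(B)$, $K_B$ and $f_B$, and define:

- $g_x(\pi)$, the mean of $g(k)$ over pure profiles drawn from a block profile $\pi$;
- $L_x(s)$, the mean of $h(k)$ when $x$ uses plan $s$ and all other plans are drawn from $\sigma$;
- $L_x=\sum_s\sigma_x(s)L_x(s)$.

No block meets both $Out(B)$ and $In(B)$, so the two factors are independent under a block profile. Thus, whenever $\pi$ agrees with $\sigma$ on the blocks that $B$ relies on,
$$E_\pi[1\{K_B=k\}f_B]=g_x(\pi)\sum_s\pi_x(s)L_x(s).\tag{1}$$
In particular, the expected loss removed by the damper at $x$ is
$$\omega_x:=E_\sigma[1\{K_B=k\}(1-\kappa_x)f_B]=g_x(\sigma)(1-\kappa_x)L_x .$$

**Lemma 3** *Let $\rho\ge1$, and suppose that $\kappa_xL_x\le\rho L_x(s)$ for all states $x$ and plans $s$. Then $\sigma$ is a $(\rho^N-1+\sum_x\omega_x)$-equilibrium.*

**Proof.** Fix an agent with blocks $B_1,\dots,B_q$ and a pure deviation $t$. Let $\pi^j$ use $t$ on $B_1,\dots,B_j$ and $\sigma$ elsewhere. Summing over his utility variables, put
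$$\Phi_j=\sum_U\ell_U\prod_{i>j:\ U\in\mathcal U_{B_i}}\kappa_{B_i}.$$
His true loss is $\Phi_q$. We have
$$\Phi_j=f_{B_j}+R_j,\qquad \Phi_{j-1}=\kappa_{B_j}f_{B_j}+R_j,$$
where $R_j\geq0$ collects the terms with $U\notin\mathcal U_{B_j}$. Each such term is a function of $An(U)$, which is disjoint from $B_j$. So $R_j$ has the same mean under $\pi^{j-1}$ and $\pi^j$.

Both profiles agree with $\sigma$ on the blocks that $B_j$ relies on, and they agree with each other on $Out(B_j)$. Summing (1) over the states of $B_j$ gives
$$E_{\pi^{j-1}}[\kappa_{B_j}f_{B_j}]=\sum_xg_x(\pi^j)\kappa_xL_x\le\rho\sum_xg_x(\pi^j)L_x(t_x)=\rho E_{\pi^j}[f_{B_j}].$$
Therefore $E_{\pi^{j-1}}\Phi_{j-1}\le\rho E_{\pi^j}\Phi_j$. Since $q\le N$ and $\Phi_q\le1$,
$$E_\sigma\Phi_0\le\rho^qE_{\pi^q}\Phi_q\le E_{\pi^q}\Phi_q+\rho^N-1 .$$
Finally, $E_\sigma[\Phi_q-\Phi_0]=\sum_jE_\sigma[(1-\kappa_{B_j})f_{B_j}]\le\sum_x\omega_x$. Adding the last two inequalities proves the lemma. ∎

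**Algorithm 1**

*Given a MAID and the components $C_1,\dots,C_m$ of its block graph:*

1. Set every damper to 1.
2. For $C=C_m,\dots,C_1$, form the finite game whose players are the states of $C$, in which player $x$ chooses a plan $s$ and loses $L_x(s)$. Let $\sigma$ on $C$ be a mixed equilibrium of this game.
3. Output $\sigma$.

**Theorem 2** *For every MAID, Algorithm 1 is well defined and outputs a Nash equilibrium in mixed strategies. Under sufficient recall, it uses the components of the relevance graph and its output is behavioral.*

**Proof.** For $x$ in $C$, the loss $L_x(s)$ depends only on plans in $C$ and in components already solved. So each game is well defined, and subsequent steps do not change it. It has a mixed equilibrium [Nash, 1950]. At the end, $L_x\le L_x(s)$ for all $x$ and $s$, and every $\omega_x$ is zero. Apply Lemma 3 with $\rho=1$. The second statement follows from Proposition 1. ∎

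## 6 Computing Equilibria without Inference

Algorithm 1 still evaluates the sums in Lemma 2. We now replace them by simulation. In a *play*, the algorithm names a pure profile, which it may draw at random, and receives one sample of the decisions, their parents and the losses. It never reads a CPD.

Sampling from a fixed starting profile is not enough. In Example 1, let $S_i$ record whether every row so far has followed one particular design. Uniform play almost never makes $S_i$ true far down the road, although equilibrium play may always do so.

We therefore keep for each state $x$ a *guide* $\gamma_x$, a block profile used to reach $x$. If the guide is poor, the data cannot certify a plan, and we make $\kappa_x$ small. This makes $x$ look attractive to its owner. If the resulting profile then benefits much from the damper, that profile turns out to be at least twice as good a guide.

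Two parameters govern the cost. For a block $B$ in component $C$, let $J_B$ be the set of decisions of $C$ that lie in $In(B)$. Put
$$w_B=\prod_{D\in J_B}|dom(D)|,\qquad w=\max_Bw_B,\qquad r=\max_C\sum_{D\in C}|dom(Fa(D)\setminus K_C)|.$$
The last maximum is over components with at least two decisions, and $r=1$ if there are none. Observations common to a component do not count toward $r$. In Example 1, $r$ and $w$ are at most 16, whatever the length of the road and the domains of the $S_i$.

Given $\varepsilon,\delta\in(0,1/2]$, set
$$\alpha=\frac{\varepsilon}{25N},\qquad p=N\lceil\log_2(1/\alpha)\rceil+1,\qquad n=\Big\lceil\frac{3w}{\alpha^2}\ln\frac{4pN4^N}{\delta}\Big\rceil .$$

Suppose that $\sigma$ and $\kappa$ have been chosen on the components after $C$. To *probe* a state $x=(B,k)$ of $C$, we run $n$ plays as follows. Blocks that meet $Out(B)$ follow $\gamma_x$. The remaining blocks of later components follow $\sigma$. All other decisions are uniformly random.

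For a pure profile $t$ and dampers $\kappa$ on $C$, we take the average over these plays of
$$w_B\cdot 1\{K_B=k,\text{ and every }D\in J_B\text{ acted as }t\text{ prescribes}\}\cdot f_B .\tag{2}$$
Let $\hat L_x(s)$ be the mean of this average when $t_x=s$ and the other plans in $t$ are drawn from $\sigma$. Let $\hat L_x=\sum_s\sigma_x(s)\hat L_x(s)$. These are polynomials in the values of $\sigma$ and $\kappa$ on $C$, and they do not involve $\kappa_x$. We look for values such that every state $x$ of $C$ satisfies
$$(1-\kappa_x)\hat L_x\le4\alpha,\tag{3}$$
$$\kappa_x=0\quad\text{or}\quad\kappa_x\hat L_x\le\hat L_x(s)-2\alpha\ \text{ for all }s.\tag{4}$$

**Lemma 4** *For any outcome of the probes, (3) and (4) have a solution, even with both $4\alpha$ and $2\alpha$ replaced by $3\alpha$.*

**Proof.** Form a finite game with three players for each state $x$ of $C$:

- the first chooses a plan and receives $-\hat L_x$;
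- the second chooses $z_x\in\{0,1\}$ and receives $z_x((1-\kappa_x)\hat L_x-3\alpha)$;
- the third chooses $\kappa_x\in\{0,1\}$ and receives $\kappa_x(2z_x-1)$.

Take a mixed equilibrium, and read $z_x$ and $\kappa_x$ as probabilities. The payoff formulas are unchanged, since they are affine in each player's strategy. The first player's condition gives $\hat L_x=\min_s\hat L_x(s)$.

If $(1-\kappa_x)\hat L_x>3\alpha$, then $z_x=1$ and hence $\kappa_x=1$, a contradiction. If $(1-\kappa_x)\hat L_x<3\alpha$, then $z_x=0$ and hence $\kappa_x=0$. In the remaining case, $\kappa_x\hat L_x=\min_s\hat L_x(s)-3\alpha$. ∎

**Algorithm 2**

*Given the graph, the domains of the decisions and their parents, a simulator, and $\varepsilon,\delta$:*

1. Let every guide be the uniform profile.
2. Repeat the following pass at most $p$ times.
   - (a) For $C=C_m,\dots,C_1$, probe each state of $C$, and choose $\sigma$ and $\kappa$ on $C$ to satisfy (3) and (4).
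   - (b) Run $n$ plays of $\sigma$, and estimate each $\omega_x$ by its sample mean $\hat\omega_x$.
   - (c) If every $\hat\omega_x\le15\alpha$, output $\sigma$ and stop. Otherwise, set $\gamma_x=\sigma$ for each $x$ with $\hat\omega_x>15\alpha$.

When measuring time, we take the MAID $\mathcal M$ to be given by rational tables of total length $|\mathcal M|$. We count a draw from a given rational distribution as an elementary operation.

**Theorem 3** *For every MAID with normalized utilities, Algorithm 2 outputs a mixed $\varepsilon$-equilibrium with probability at least $1-\delta$. It uses*
$$O\Big(\frac{wN^5}{\varepsilon^2}\log^2\frac N{\varepsilon\delta}\Big)$$
*plays, and it can be implemented in time $T(r)\cdot\mathrm{poly}(|\mathcal M|,N,1/\varepsilon,\log(1/\delta))$, where $T(r)=2^{2^{O(r)}}$.*

*Under sufficient recall, the output is behavioral and $T(r)=r^{O(r)}$. If the relevance graph is acyclic, the implementation takes polynomial time and its output is pure.*

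**Proof.** There are at most $p(N+1)n$ plays, which is within the stated bound.

*The estimates are accurate.* Let $\hat\mu$ be the average of $n$ independent copies of a variable in $[0,w]$ with mean $\mu$. The variance of each copy is at most $w\mu$. With $u=\alpha\mu+\alpha$, Bernstein's inequality gives
$$\Pr(|\hat\mu-\mu|>u)\le2\exp\Big(-\frac{nu^2}{2w\mu+2wu/3}\Big)\le2\exp\Big(-\frac{n\alpha^2}{3w}\Big),$$
where we used $\mu\le u/\alpha$ and $u\ge\alpha$.

Condition on everything before a probe of $x$, and put $\lambda_x=g_x(\gamma_x)$. The weight and indicator in (2) turn the uniform rules on $J_B$ into the rules $t$. By (1), the mean of (2) is therefore $\lambda_xL_x$, evaluated with $t$ on $C$.

There are at most $2^N$ pure profiles on $C$, and at most $2^N$ settings of its dampers to 0 or 1. Take a union bound over these, over all probes, and over the estimates in step (b). With probability at least $1-\delta$, every pass satisfies
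$$|\hat L_x(s)-\lambda_xL_x(s)|\le\alpha\lambda_xL_x(s)+\alpha,\qquad|\hat\omega_x-\omega_x|\le\alpha\omega_x+\alpha.\tag{5}$$
The union bound gives the first inequality for pure plans and 0–1 dampers. Averaging extends it to all $\sigma$ and $\kappa$ on $C$, including those chosen after seeing the data, and to $\hat L_x$ and $L_x$. Assume (5) from now on, and note that $\alpha\le1/25$.

*Any output is an $\varepsilon$-equilibrium.* Let $\rho=(1+\alpha)/(1-\alpha)\le e^{3\alpha}$. If $\kappa_x>0$, then (4) gives $\hat L_x(s)\ge2\alpha$, so $\lambda_x>0$ by (5). Moreover, (4) and (5) give
$$(1-\alpha)\kappa_x\lambda_xL_x\le\kappa_x\hat L_x+\alpha\le\hat L_x(s)-\alpha\le(1+\alpha)\lambda_xL_x(s).$$
Cancelling $\lambda_x$ yields $\kappa_xL_x\le\rho L_x(s)$. This also holds if $\kappa_x=0$. When the algorithm stops, every $\omega_x\le16\alpha/(1-\alpha)\le17\alpha$. By Lemma 3, no deviation gains more than $e^{3\alpha N}-1+17\alpha N<\varepsilon$.

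*The algorithm produces an output.* Suppose a pass replaces the guide of $x$. By (5),
$$g_x(\sigma)(1-\kappa_x)L_x=\omega_x>\frac{14\alpha}{1+\alpha}>12\alpha .$$
For the old guide, (3) and (5) give
$$\lambda_x(1-\kappa_x)L_x\le\frac{5\alpha}{1-\alpha}\le6\alpha .$$
Hence $g_x(\sigma)>2\lambda_x$. Also $g_x(\sigma)>12\alpha$, because $L_x\le1$. The number $g_x(\gamma_x)$ depends only on the guide and never exceeds 1. So each guide is replaced at most $\log_2(1/\alpha)$ times, and one of the first $p$ passes replaces none.

*Running time.* A play is generated by forward sampling, and $w\le\max(2^r,N)$. It remains to implement step (a).

If $C$ is a single decision, each $\hat L_x(s)$ is a number. Let $\sigma_x$ put all its mass on a minimizing action. Set $\kappa_x=1-3\alpha/\hat L_x$ if $\hat L_x>3\alpha$, and $\kappa_x=0$ otherwise. This satisfies the conclusion of Lemma 4. Put $v=1$ in this case.

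Otherwise, each state of $C$ determines a value of $K_C$, and $\hat L_x$ involves only states with the same value. So the game of Lemma 4 splits into at most $N$ games. Each has at most $r$ states and $v\le r(2^r+2)$ unknown probabilities, with $v\le3r$ under sufficient recall. Its equilibria are the solutions of $O(v)$ polynomial equations and inequalities of degree $O(r)$.

Solvability of $c$ such constraints of degree $d$, in $v$ real variables with $b$-bit coefficients, can be decided in time $(cd)^{O(v)}b^{O(1)}$ [Renegar, 1992]. Let $\zeta$ be the largest power of 2 not exceeding $\alpha/(2wv)$. Bisecting one coordinate at a time locates a grid box of side $\zeta$ that contains an equilibrium.

In both cases, round down to the grid of spacing $\zeta$, using the lower corner of the box in the second case. Give the leftover mass of each $\sigma_x$ to one plan. The product distribution over plans and 0–1 dampers moves by at most $v\zeta$ in total variation. Each of $\hat L_x(s)$, $\kappa_x\hat L_x$ and $(1-\kappa_x)\hat L_x$ is the mean of a $[0,w]$-valued function, so it moves by at most $\alpha/2$. Zero dampers remain zero. The slack in Lemma 4 therefore gives (3) and (4). Rounding also keeps all bit lengths polynomial, and the time bounds follow. If the relevance graph is acyclic, only the single-decision case occurs. ∎

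In particular, Example 1 has a fully polynomial randomized approximation scheme, although it has neither sufficient recall nor bounded treewidth. The next proposition shows which features of Theorem 3 cannot be improved.

**Proposition 2**

*(a) For some constant $\delta>0$ and all small $\varepsilon$, finding an $\varepsilon$-equilibrium with probability $1-\delta$ requires $\Omega(w/\varepsilon^2)$ plays in the worst case, already on MAIDs with $N=2\log_2w$.*

*(b) Even under perfect recall, $w^{\Omega(1)}$ plays are required for some constant $\varepsilon$.*

*(c) Finding an $\varepsilon$-equilibrium with $\varepsilon$ given in binary is NP-hard, even for one binary decision with one binary parent.*

**Proof.** (a) Give one agent $d$ binary decisions without parents. Let them all be parents of a binary chance variable, whose value is his utility. Then $w=2^d$ and $N=2d$, and a play is one pull of a Bernoulli bandit with $w$ arms. For some constant $\delta_0>0$ and all small $\varepsilon'$, finding an arm within $\varepsilon'$ of the best with probability $1-\delta_0$ requires $\Omega(w/\varepsilon'^2)$ expected pulls in the worst case [Mannor and Tsitsiklis, 2004]. By Markov's inequality, an arm drawn from an $\varepsilon$-equilibrium is within $2\varepsilon/\delta_0$ of the best with probability at least $1-\delta_0/2$. Take $\delta=\delta_0/2$.

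(b) For some constant $\varepsilon$, randomized algorithms need $2^{\Omega(d)}$ payoff queries to find an $\varepsilon$-equilibrium of a $d$-player game with two actions each [Rubinstein, 2016, Corollary 1.9]. Such a game is a MAID with perfect recall and $w=2^d$, and a play queries the payoffs of one action profile.

(c) Given a Boolean formula on $d$ variables, use deterministic chance nodes to compute its value $Z$ on uniform random bits. Let $W$ be an independent bit with $\Pr(W=1)=2^{-d-3}$. The decision $D$ sees only $Y=Z\vee W$, and earns 1 if $D=Z$ and 0 otherwise. Let $y$ be the probability of choosing $D=1$ when $Y=1$. If the formula is unsatisfiable, a deviation gains at least $y\,2^{-d-3}$. If it is satisfiable, a deviation gains at least $7(1-y)2^{-d-3}$. With $\varepsilon=2^{-d-5}$, we get $y\le1/4$ in the first case and $y\ge27/28$ in the second. ∎

## 7 Discussion and Future Work

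We have extended the divide-and-conquer method of Koller and Milch [2001] to mixed equilibria of all finite MAIDs, and shown that an approximate version needs only simulated plays. Theorem 1 contains their correctness theorem. Theorems 2 and 3 also apply when no behavioral equilibrium exists.

The closest work on recall is that of Milch and Koller [2008], who introduced sufficient recall, and Hammond et al. [2021; 2023], who developed subgames of MAIDs and proved that behavioral equilibria exist under that condition. Fox et al. [2023] treat general imperfect recall. They obtain mixed equilibria from Nash's theorem, letting each agent correlate all his decisions, and they give tractability results under bounded treewidth. Theorem 2 shows that correlation within blocks suffices and is compatible with backward induction. The game between Alice and Bob in Example 2 is a version of their forgetful matching pennies. For one agent, Lauritzen and Nilsson [2001] use the single-decision form of the factorization in Lemma 2, and Lee [2020] decomposes limited-memory diagrams into submodels solved by message passing.

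On the computational side, Blum et al. [2006] solve individual components by a continuation method that uses exact inference. Dudík and Gordon [2009] avoid treewidth by sampling, but compute correlated rather than Nash equilibria. Altabaa and Yang [2024] bound the sample complexity of sequential games in terms of their information structure, and their concern is statistical rather than computational.

Algorithm 2 borrows several ideas. Optimism about poorly explored states follows Brafman and Tennenholtz [2002]. Repeated backward passes with stored exploration policies were used for stochastic games by Daskalakis et al. [2023]. Reusing uniformly random plays to evaluate many policies follows Kearns et al. [1999]. Lemma 3 is a multiplicative form of the usual performance-difference argument. Lemma 4 uses auxiliary players in the manner of Daskalakis et al. [2009], and Proposition 2(c) adapts the rare-evidence idea of Dagum and Luby [1993]. Our contribution is the block structure and the analysis of guides and dampers, which let these ideas work without a global state observed by all agents.

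Several questions remain. Without sufficient recall, the components of the block graph can be larger than those of the relevance graph. Our partition is the finest admissible one, but we have not shown that every edge of the block graph is needed. We do not claim that the factor $N^5$ or the function $T$ is optimal, and $N$ itself is exponential in the number of parents of a decision. Finally, links are defined between variables. Defining them separately in each context may extend the method to the asymmetric games that Koller and Milch proposed to study.
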